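# Robustness of Error Correction Output Codes against Weight-errors: A Short Proof from the Untrained Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Jing, Lyu, Wen and Yan bounded the output perturbation that Gaussian weight-errors cause in a wide trained network. From this bound they obtained a condition under which an error correcting output code (ECOC) decodes as if there were no errors. We give a short proof of both results, with the same constant and the same information about training. It has two steps: 1) in the untrained network, the bound follows from the law of large numbers; 2) a Lipschitz estimate carries it to all parameters near initialization at once. The second step also settles a dependence between layers that the original proof leaves untreated. As in the original proof, the constant that controls the movement of the weights is held fixed as the code length grows. A separate example shows that the theorem is false if this constant is unrestricted.

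## 1 Introduction

An ECOC assigns a binary codeword to each class and decodes the output of a network to the nearest codeword [3]. Errors in the stored weights move this output, and the prediction survives if the movement is small compared with the distances between codewords. Yu et al. [1] made this quantitative in the neural tangent kernel (NTK) regime. Their Theorem 1 bounds the normalized movement by an explicit number $\Xi$, and their Corollary 1 is the resulting decoding guarantee.

Their proof [1, eqs. (18)–(38)] works in the trained network throughout. It interleaves four Chebyshev estimates with three estimates of the training correction, tracks their failure probabilities, and treats the last layer separately. It also takes the product of an initial weight matrix and a trained hidden vector to be Gaussian [1, eqs. (20), (31)]. That step needs a further argument, because gradient descent makes the vector depend on the matrix.

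This raises a question: *does training need to enter the probabilistic argument at all?* It does not. Before training, each layer is independent of its input, and its whole pre-activation error is one Gaussian vector. Training can be added afterwards through one deterministic inequality.

**Contributions:**

- We prove Theorem 1 and Corollary 1 of [1] by two short inductions. The tools are the law of large numbers and the textbook bound on the norm of a Gaussian matrix.
- The bound holds simultaneously over a ball around initialization, so the trained weights may depend on the initial ones in any way.
- We show that some restriction on how the radius of this ball grows with the code length is necessary. This example is not used in the proof.

## 2 Related Works

**Error Correction Output Codes** ECOCs were developed for multi-class learning by Dietterich and Bakiri [3]. The results reproved here are due to Yu et al. [1], as are the recursion (3), the expansion in (6), and the geometric argument for the corollary. Li et al. [4] later gave an NTK analysis of ECOCs under label noise. We know of no proof of the weight-error bound other than the one in [1].

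**Wide Neural Networks** Each of our two steps is a known technique. Following norms and distances through random layers is the basic computation of mean field theory [5, 6]. Li and Saad [7] study a random network coupled to a copy with perturbed weights, using path integrals and without training. Stability of the forward pass under small adversarial changes of the weights is standard in convergence proofs; see Allen-Zhu et al. [8, Section 8] and Lee et al. [2]. The simplification here comes from applying the two techniques one after the other.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The normalized norm of $v\in\mathbb R^m$ is
$$|v|=\|v\|/\sqrt m .$$

### 3.1 Error Correction Output Codes (ECOCs)

A code of length $n_L$ for $C$ classes is a map $\mathcal E:[C]\to\{-1,1\}^{n_L}$. The decoder is $D(x)=\arg\min_i|x-\mathcal E(i)|$. Following [1], put
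$$\operatorname{dist}(i)=\min_{j\ne i}|\mathcal E(i)-\mathcal E(j)|,\qquad U(x)=\min_i|x-\mathcal E(i)|.$$

### 3.2 Wide Neural Networks

Fix the depth $L\ge2$ and the input dimension $n_0$. The hidden widths are $n_l=\alpha_l n$ for $1\le l<L$, with constants $\alpha_l>0$. Let $\theta$ be the vector of all weights $W_l$ and biases $b_l$. On input $x_0$, the network computes
$$x_l(\theta)=\phi_l\big(W_l\,x_{l-1}(\theta)+b_l\big),\qquad 1\le l\le L. \tag{1}$$
The activations act coordinatewise, and $\phi_l=\phi$ for $l<L$. The entries of the initial parameter vector $\theta_0$ are independent, with law $\mathcal N(0,1/n_{l-1})$ in $W_l$ and $\mathcal N(0,1)$ in $b_l$.

We use one fact about random matrices [9, Theorem 5.32]. An $m\times k$ matrix $G$ of independent standard Gaussians satisfies
$$\mathbb E\|G\|\le\sqrt m+\sqrt k. \tag{2}$$

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1.** *The functions $\phi,\phi_L:\mathbb R\to\mathbb R$ are $B$-Lipschitz.*

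**Assumption 2.** *The input satisfies $|x_0|\le1$.*

**Assumption 3** (NTK regime). *For every $\delta>0$ there is a constant $R$ such that, for $n$ large enough, the trained parameters satisfy $\|\theta-\theta_0\|\le R/\sqrt n$ with probability at least $1-\delta$.*

Assumptions 1 and 2 are those of [1], with the output activation made explicit. We allow $\phi_L=\phi$, and also a linear output when $B\ge1$. The remaining case is discussed in Section A.2.

Assumption 3 is exactly what [1] uses about training. That paper assumes a full-rank kernel and a constant bound $R_0$ on the initial loss gradient. These serve only to import the estimate $\|\theta_t-\theta_0\|\le AR_0/\sqrt n$ for gradient descent from [2, Theorem G.1], quoted as Theorem 2 in [1]. This estimate is Assumption 3 with $R=AR_0$. In [1], $AR_0$ is held fixed as $n_L$ grows, which is how the factor $1+AR_0\sqrt{\alpha_{L-1}/n_L}$ in its eq. (38) disappears from the theorem. We keep that convention.

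### 4.2 Efficacy of ECOCs against Weight-errors

#### 4.2.1 Weight-error Model

The errors replace $\theta$ by $\theta+\xi$. The vector $\xi$ is independent of $\theta_0$ and has independent centered Gaussian entries. The errors on $W_l$ have a common variance at most $\sigma^2/n_{l-1}$, and those on $b_l$ have a common variance at most $\sigma^2$.

For large $n$ this includes the model of [1], in which every error has variance $\bar\sigma^2/n$ and $\sigma^2=\max_l\alpha_l\bar\sigma^2$.

#### 4.2.2 Theoretical Guarantee

Put $c=|\phi(0)|$ and $s=\sqrt{1+\sigma^2}$. Starting from $a_0=1$ and $d_0=0$, define
$$a_{l+1}=c+B(a_l+1),\qquad d_{l+1}=B\big(s\,d_l+\sigma(a_l+1)\big). \tag{3}$$

In the two lemmas, limits are taken along an arbitrary sequence with $n,n_L\to\infty$, at any relative rate. The input and the error variances may vary along the sequence. The symbols $o(\cdot)$ and $O(\cdot)$ are meant in probability.

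**Lemma 1** (Untrained network). *Under Assumptions 1 and 2,*
$$|x_l(\theta_0)|\le a_l+o(1)\quad(l<L),\qquad |x_l(\theta_0+\xi)-x_l(\theta_0)|\le d_l+o(1)\quad(l\le L).$$

**Lemma 2** (Effect of training). *Let Assumptions 1 and 2 hold, let $0<R\le\sqrt n$, and let $\vartheta$ be either $\theta_0$ or $\theta_0+\xi$. Then*
$$\sup_{\|u\|\le R/\sqrt n}|x_L(\vartheta+u)-x_L(\vartheta)|=O\Big(\frac R{\sqrt n}+\frac R{\sqrt{n_L}}\Big).$$

Adding these estimates gives the theorem.

**Theorem 1** (Perturbation bound). *Let Assumptions 1 and 2 hold, and fix $R,\delta>0$. For all sufficiently large $n$ and $n_L$ and for each input, with probability at least $1-\delta$,*
$$\sup_{\|\theta-\theta_0\|\le R/\sqrt n}|x_L(\theta+\xi)-x_L(\theta)|\le\Xi+\delta, \tag{4}$$
*where*
$$\Xi=\sigma B^L\Big(1-\frac{B+c}{1-B}\Big)\frac{s^L-1}{s-1}+B\sigma\,\frac{1+c}{1-B}\,\frac{(Bs)^L-1}{Bs-1}, \tag{5}$$
*extended by continuity where a denominator vanishes.*

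*In particular, under Assumption 3, the clean and perturbed outputs $x_L,\tilde x_L$ of the trained network satisfy*
$$\frac{\|x_L-\tilde x_L\|}{\sqrt{n_L}}\le\Xi+\delta$$
*with probability at least $1-\delta$ when $n$ and $n_L$ are large enough.*

**Remark 1.** The second statement is Theorem 1 of [1], with the same $\Xi$. The additional failure term in [1], which vanishes as $n_L\to\infty$, is absorbed into $\delta$. By Lemma 2, the proof also allows $R$ to grow, provided $R=o(\sqrt{\min(n,n_L)})$.

**Corollary 1** (Main result). *Let Assumptions 1–3 hold, and fix $\delta>0$. For large $n$ and $n_L$, the following implication holds with probability arbitrarily close to $1$:*
$$\frac{\operatorname{dist}(D(x_L))}{2}>U(x_L)+\Xi+\delta\quad\Longrightarrow\quad D(\tilde x_L)=D(x_L).$$

## 5 Conclusion

The constant $\Xi$ comes from the untrained network, where it solves a recursion for standard deviations. Under the movement bound used in [1], training changes the clean and the perturbed output by a vanishing amount in the normalized norm. These two facts give the perturbation bound, and hence the decoding guarantee.

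## A Supplementary Material

### A.1 Proofs for Theoretical Results

#### A.1.1 Proof of Lemma 1

Both bounds hold at $l=0$. Suppose they hold at some $l<L$, and put $y=x_l(\theta_0)$ and $\tilde y=x_l(\theta_0+\xi)$. Let $W,b$ be the initial parameters of layer $l+1$, and let $E,e$ be their errors. These four are independent of $(y,\tilde y)$. The pre-activations satisfy
$$h=Wy+b,\qquad \tilde h-h=(W+E)(\tilde y-y)+Ey+e. \tag{6}$$
Given $(y,\tilde y)$, each of these two vectors has i.i.d. centered Gaussian coordinates. Since standard deviation is subadditive, their standard deviations are at most $|y|+1$ and $s|\tilde y-y|+\sigma(|y|+1)$, respectively.

A vector with i.i.d. $\mathcal N(0,\tau^2)$ coordinates is distributed as $\tau g$ with $g$ standard Gaussian, and $|g|=1+o(1)$ by the law of large numbers. Hence
$$|h|\le a_l+1+o(1),\qquad|\tilde h-h|\le s\,d_l+\sigma(a_l+1)+o(1).$$
Now use $|\phi(h)|\le c+B|h|$ and $|\phi_{l+1}(\tilde h)-\phi_{l+1}(h)|\le B|\tilde h-h|$, and compare with (3). ∎

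#### A.1.2 Proof of Lemma 2

Work with the unnormalized norm, and put
$$S_l=\sup_{\|u\|\le R/\sqrt n}\|x_l(\vartheta+u)-x_l(\vartheta)\|.$$
Fix $l<L$, and write $z=x_l(\vartheta)$ and $z'=x_l(\vartheta+u)$. In layer $l+1$, let $M$ be the weight matrix of $\vartheta$, and let $V,v$ be the weight and bias parts of $u$. The two pre-activations differ by $(M+V)(z'-z)+Vz+v$. Since $\|V\|,\|v\|\le R/\sqrt n\le1$,
$$S_{l+1}\le B(\|M\|+1)\,S_l+\frac{BR}{\sqrt n}\,(\|z\|+1).$$
Lemma 1 gives $\|z\|=O(\sqrt n)$ for both choices of $\vartheta$, so the last term is $O(R)$. The entries of $M$ are i.i.d. centered Gaussians of variance at most $s^2/n_l$, so (2) gives $\|M\|=O(1+\sqrt{n_{l+1}/n_l})$.

Since $S_0=0$, we get $S_1,\dots,S_{L-1}=O(R)$ and $S_L=O(R+R\sqrt{n_L/n})$. Divide by $\sqrt{n_L}$. ∎

#### A.1.3 Proof of Theorem 1

By Lemma 2, replacing $\theta$ with $\theta_0$ changes each of $x_L(\theta)$ and $x_L(\theta+\xi)$ by $o(1)$ in the normalized norm, uniformly over the ball. By Lemma 1, the left side of (4) is therefore at most $d_L+o(1)$. The sequence of widths and inputs was arbitrary, so (4) holds with $d_L$ in place of $\Xi$.

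It remains to solve (3). For $B\ne1$ we have $a_l+1=pB^l+q$, where $q=\frac{1+c}{1-B}$ and $p=2-q=1-\frac{B+c}{1-B}$. Thus
$$d_L=B\sigma\sum_{j=0}^{L-1}(Bs)^j\big(pB^{L-1-j}+q\big)=\sigma B^Lp\sum_{j=0}^{L-1}s^j+B\sigma q\sum_{j=0}^{L-1}(Bs)^j=\Xi .$$
As $d_L$ is continuous in $(B,\sigma)$, it also gives the continuous extension of (5).

For the trained network, apply Assumption 3 and (4), each with $\delta/2$. ∎

#### A.1.4 Proof of Corollary 1

By Theorem 1, $|\tilde x_L-x_L|\le\Xi+\delta$ with probability arbitrarily close to $1$. Put $i=D(x_L)$. On this event, the hypothesis of the implication gives
$$|\tilde x_L-\mathcal E(i)|\le U(x_L)+\Xi+\delta<\operatorname{dist}(i)/2.$$
Every other codeword is at distance at least $\operatorname{dist}(i)$ from $\mathcal E(i)$, and so at distance more than $\operatorname{dist}(i)/2$ from $\tilde x_L$. Hence $D(\tilde x_L)=i$. ∎

### A.2 Limitation

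The proof is complete. This section concerns two conventions that are implicit in [1], and shows that neither can simply be dropped.

**The output layer.** Formula (5) contains a factor $B$ for the last layer. For a linear output and $0<B<1$, our proof gives $\Xi/B$. The value $\Xi$ can fail for a linear output with $B<1$. Indeed, if $\phi\equiv1$ and $B=0$, then $\Xi=0$, whereas errors of variance $\bar\sigma^2/n$ give $|\tilde x_L-x_L|\to\bar\sigma\sqrt{\alpha_{L-1}}$.

**The constant $R$.** Theorem G.1 of [2] is proved for squared loss, a linear output, an activation with Lipschitz derivative, and a fixed output dimension. It does not make $R$ independent of $n_L$. That uniformity is a hypothesis, both here and in [1]. It is a restrictive one, since by Lemma 2 it lets training move the normalized output by only $o(1)$. We make no claim for networks trained to fit longer and longer codewords. For such networks, no bound depending only on $\sigma,B,c,L$ exists.

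**Proposition 1.** *Take $L=3$, $n_0=1$, $n_1=n_2=n$, $\phi=\sin$, a linear output, errors of variance $1/n$, and the input $x_0=1$. For every $K$ there are two training inputs with a full-rank kernel, a rate $\eta_0$, and a number $t$ with the following property. For each $n_L$, use the codewords $\pm(1,\dots,1)$ and run $t$ steps of gradient descent on the squared loss with step size $\eta_0/n$. Then*
$$\liminf_{n\to\infty}\mathbb P\big(|\tilde x_L-x_L|>K\big)\ge1/4 .$$

*Proof.* Let $\mathcal K(x,x')=\lim n^{-1}\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle$ at initialization, where $f$ is one output coordinate. Let $G$ be its Gram matrix on the training inputs $X$, and use the loss $\frac12\sum\|\text{output}-\text{target}\|^2$. We use the following from [2, Theorems 2.2 and G.1, standard parameterization]. Suppose $n_L$ is fixed, $\phi'$ is bounded and Lipschitz, $G$ is positive definite, and $\eta_0<1/\|G\|$. Then, as $n\to\infty$:

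- $\|\theta_t-\theta_0\|\to0$ in probability.
- The output at $x$ converges in law to a Gaussian vector. A coordinate with training targets $Y$ has limiting mean $\mathcal K(x,X)G^{-1}(I-(I-\eta_0G)^t)Y$.

*The clean output is large.* For centered jointly Gaussian $g,g'$,
$$\mathbb E\sin g\sin g'=e^{-(\mathbb Eg^2+\mathbb Eg'^2)/2}\sinh(\mathbb Egg'),$$
and the same holds with $\cos$ and $\cosh$. Only $W_2$ and $W_3$ contribute to the limit $\mathcal K$, and we obtain $\mathcal K(x,x')=\gamma(x)\gamma(x')\psi(k(x,x'))$, where
$$k(x,x')=e^{-1-(x^2+x'^2)/2}\sinh(1+xx'),\qquad\gamma(x)=e^{-(1+k(x,x))/2},$$
$$\psi(k)=\sinh(1+k)+k\cosh(1+k).$$
The function $\gamma$ is even, and $\psi,\psi'>0$ on $[0,\infty)$.

Take $X=(\varepsilon,-\varepsilon)$ with $0<\varepsilon<1$, and $Y=(1,-1)$. We have $\mathcal K(\varepsilon,\varepsilon)>\mathcal K(\varepsilon,-\varepsilon)>0$, so $G$ is positive definite. The vector $Y$ is an eigenvector of $G$ with eigenvalue $\lambda=\mathcal K(\varepsilon,\varepsilon)-\mathcal K(\varepsilon,-\varepsilon)=O(\varepsilon^2)$. The average $F$ of the coordinates of $x_L$ thus has a Gaussian limit with mean
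$$\mu=\big(1-(1-\eta_0\lambda)^t\big)\,\frac{\mathcal K(1,\varepsilon)-\mathcal K(1,-\varepsilon)}{\lambda}.$$
Since $\partial_{x'}k(1,0)>0$, the numerator is asymptotic to a positive multiple of $\varepsilon$. Choosing $\varepsilon$ small and then $t$ large makes $\mu$ as large as we wish. Also, $\liminf_n\mathbb P(F>\mu-1)\ge1/2$.

*The errors remove a fixed fraction of it.* In this paragraph, $O(1)$ denotes a variable $Z$ for which $\limsup_n\mathbb P(|Z|>r)\to0$ as $r\to\infty$, uniformly in $\varepsilon,\eta_0,t,n_L$. Write $F=w\cdot\sin h+\beta$. Here $w$ is the average row of the trained $W_3$, $\beta$ is the average output bias, and $h$ is the second pre-activation. Since $\|\theta_t-\theta_0\|\to0$, the quantities $\|w\|$, $\beta$ and $\|W_2\|$ are $O(1)$.

The errors act on the three layers as follows.

- In layer 1 they give $\mathbb E\|\tilde x_1-x_1\|^2\le2$.
- In layer 2 they add $\tau g$ to the pre-activation. Here $g$ is a standard Gaussian vector independent of $(\theta_t,\tau)$, and $\tau^2=|\tilde x_1|^2+1/n\to k(1,1)=(1-e^{-4})/2$.
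- In layer 3 they add to the average output a centered variable of variance at most $2$.

The perturbed average is therefore $\tilde F=w\cdot\sin(h+\tau g)+O(1)$. Given $(\theta_t,\tau)$, this inner product has mean $e^{-\tau^2/2}\,w\cdot\sin h$ and variance at most $\|w\|^2$. Hence
$$F-\tilde F=(1-e^{-\tau^2/2})F+O(1).$$
The coefficient of $F$ converges in probability to a number greater than $1/5$. So there is an absolute constant $C_0$ such that, for $\mu>1$,
$$\liminf_n\mathbb P\big(F-\tilde F>(\mu-1)/5-C_0\big)\ge\tfrac12-\tfrac14 .$$
Finally, $|\tilde x_L-x_L|\ge|F-\tilde F|$ by Cauchy–Schwarz. Taking $\mu$ large proves the claim. ∎
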